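# Exact Inference-Time Alignment at the Optimal Sampling Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment draws responses from a language model and uses a proxy to select one. Its ideal output is the policy that maximizes the proxy win rate under a KL penalty. Best-of-Poisson (BoP) comes within $8\times10^{-4}$ nats of this policy when proxy scores are uniformly distributed. We determine how far this guarantee can be improved. Without uniformity, the gap of BoP is unbounded. The gap can nevertheless be made zero for every model and every pairwise judge, including tied, noisy and cyclic judges: draw a Poisson number of responses, return the one that beats all the others, and start again if there is none. On average, this rule uses exactly as many generations as rejection sampling with an oracle for the win rates. We prove a matching lower bound on each individual instance. If the judge leaves room for better responses, no exact sampler uses fewer generations on average, and even BoP's accuracy requires more than 80% as many. Finally, we show that a hedged target can be sampled from comparisons at the oracle cost if and only if its weight function is a probability generating function.

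## 1 Introduction

Many alignment methods trade a proxy reward against divergence from a reference policy $P$. When the proxy is used only to compare responses, the natural reward of a response $x$ is its win rate $w(x)$ against a fresh draw from $P$. The objective and its solution are [2, 3]

$$
\pi^\star_\lambda=\arg\max_\pi\ \mathbb E_\pi[w]-\frac1\lambda D_{\mathsf{KL}}(\pi\|P),\qquad \pi^\star_\lambda(dx)\propto e^{\lambda w(x)}P(dx).\tag{1}
$$

The parameter $\lambda$ limits how hard the proxy is optimized, and so serves as a hedge against reward hacking. The difficulty at inference time is that **win rates are not observed**. They depend on the unknown distribution of responses to the prompt.

Khalaf et al. [1] introduced Best-of-Poisson, which returns the best of $1+\mathrm{Poisson}(\mu)$ draws. They assume uniformly distributed proxy scores, in which case the score is the win rate. By numerical evaluation, they find that BoP is then within $8\times10^{-4}$ nats of the optimal reward–KL tradeoff. Their assumption excludes repeated responses, tied scores and judges that do not define a ranking. We therefore ask:

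<p align="center"><b>Can the optimal policy be sampled exactly for every judge, and how many generations does this take?</b></p>

**Overview of main results.** The answer is governed by

$$
M=M_\lambda(P):=\Big(\mathbb E_{X\sim P}\,e^{-\lambda(1-w(X))}\Big)^{-1}.\tag{2}
$$

This is the expected cost of an oracle that knows $w$ and accepts each draw $X$ with probability $e^{-\lambda(1-w(X))}$.

We show that the oracle is unnecessary. In a Poisson pool of mean size $\lambda$, a response $x$ is undefeated with probability exactly $e^{-\lambda(1-w(x))}$. The pool therefore runs the oracle's acceptance test on all its members at once, with each draw serving as both candidate and opponent. The tests are dependent, but at most one can succeed, so no bias arises. We call the resulting method **Undefeated-of-Poisson (UoP)**.

We make four contributions.

- We show that BoP's gap is unbounded on models with three responses (Proposition 1).
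- We prove that UoP samples $\pi^\star_\lambda$ exactly, for every judge, with $M$ expected generations (Theorem 1).
- We prove that this cost is optimal on each instance, with constant one, when better responses may exist. The bound is stable under approximation (Theorem 2). We also treat known reference policies (Theorem 3) and known maximal scores (Theorem 4).
- We characterize the hedged targets that can be sampled at the oracle cost (Theorem 5).

## 2 Exact Inference-Time Alignment

**Notation and Technical Assumptions.** Fix a prompt. Responses lie in a standard Borel space $\mathcal X$, which is countable for a language model. A *judge* is a measurable function $J:\mathcal X^2\to[0,1]$ with $J(x,y)+J(y,x)=1$. Each comparison of $x$ with $y$ is won by $x$ with probability $J(x,y)$, independently of other comparisons. The win rate is

$$w(x)=\int J(x,y)\,P(dy),\qquad\text{so that}\qquad \mathbb E_P[w]=\tfrac12 .$$

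A proxy reward defines a *scalar judge*: the higher score wins, and ties are settled by a fair coin. Then $w$ is the quantile of the score, with ties counted as one half [4, 5]. If the score has no atoms, $w(X)$ is uniform on $[0,1]$. We call this the *uniform model*. It is the setting of Assumption 1 in [1].

**Definition 1 (Sampler).** A *sampler* has internal randomness and observes i.i.d. draws $X_1,X_2,\dots\sim P$. It stops after an almost surely finite number $N$ of draws and outputs some $Y\in\mathcal X$. It may know $J$ completely, but it has no other access to $P$. It is *exact* if $Y\sim\pi^\star_\lambda$ for every $P$. It is *comparison-only* if it sees only the outcomes of comparisons between its draws, and returns one of them.

As in [1], we measure the distance of a policy from the optimal tradeoff by

$$
\operatorname{gap}(\pi)=D_{\mathsf{KL}}(\pi\|P)-\inf\{D_{\mathsf{KL}}(\pi'\|P):\mathbb E_{\pi'}[w]\ge\mathbb E_\pi[w]\}.
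$$

**Proposition 1 (BoP Outside the Uniform Model).** For every sufficiently large $\mu$, there is a reference policy on three responses with distinct scores for which

$$\operatorname{gap}(\pi_{\mathrm{BoP}})\ge\log\log\mu-\log\log\log\mu-3 .$$

The effect is visible at moderate sizes. Take $\mu=100$ and masses $(0.01,0.02,0.97)$, listed from best to worst. BoP has win rate $0.9656$ and divergence $3.367$. The policy $(0.32,0.642,0.038)$ has win rate $0.9660$ and divergence $3.213$. The gap thus exceeds $0.15$ nats.

## 3 Undefeated-of-Poisson: Attaining the Optimal Reward

Suppose every pair in a pool is compared once. A draw is *undefeated* if it wins all of its comparisons. Repeated copies of a response count as separate draws, and the only member of a pool of size one is undefeated.

> **Algorithm 1: Undefeated-of-Poisson Sampling (UoP)**
>
> **Input:** $\lambda>0$, draws from $P$, comparisons from $J$.
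> 1. Sample $n\sim\mathrm{Poisson}(\lambda)$ and draw $X_1,\dots,X_n$ from $P$.
> 2. If some $X_j$ is undefeated, **return** it.
> 3. Otherwise discard the pool and go to step 1.

Step 2 does not need every comparison. Scan the pool, comparing each new draw with the current champion and keeping the winner. Then test the final champion against the draws it has not met, in order, stopping at its first loss.

For a scalar judge, step 2 is simpler still. If $k$ draws share the highest score, accept with probability $k2^{1-k}$ and return one of them uniformly.

**Theorem 1 (Exactness and Cost of UoP).** For every judge, reference policy and $\lambda>0$, the output of UoP has law $\pi^\star_\lambda$. Its number of generations $N^\star$ satisfies

$$
\mathbb E[N^\star]=M,\qquad \frac{\lambda}{1-e^{-\lambda}}\le M\le e^{\lambda/2}.
$$

It makes at most $2M$ comparisons on average. If $w\le1-\gamma$ almost surely for some $\gamma>0$, it makes at most $(1+\lambda^{-1}\gamma^{-2})M$ on average.

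The uniform model attains the lower bound on $M$, so it is the cheapest of all instances. In that model, UoP matched in reward to BoP uses at most $\mu+2$ expected generations, against BoP's $\mu+1$ (Appendix C). Other instances can be exponentially more expensive. We next show that this expense is unavoidable.

## 4 Lower Bounds on Every Instance

### 4.1 Unknown reference policy

Our main lower bound applies when the sampler cannot rule out responses better than those it has seen.

**Assumption H (Headroom).** There are $y_1,y_2,\ldots\in\mathcal X$ such that $J(y_k,x)\to1$ for every $x\in\mathcal X$.

The responses $y_k$ need not have any mass under $P$. The assumption holds for every scalar proxy that does not attain its supremum, and for every Bradley–Terry judge whose reward is unbounded above.

Any judge acquires headroom if we adjoin a chain of new responses above the old ones. A comparison-only sampler cannot detect this change. If such a sampler must work for all judges, the next theorem therefore applies to it on every instance.

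**Theorem 2 (Instance Optimality of UoP).** Under Assumption H, the following bounds hold at every reference policy $P$.

1. Every exact sampler satisfies
$$\mathbb E[z^N]\le\mathbb E[z^{N^\star}]\quad\text{for all }z\in(0,1),\qquad\text{and hence}\qquad\mathbb E[N]\ge M .$$
2. If a sampler is within total variation $\varepsilon$ of $\pi^\star_\lambda$ for every reference policy, then $\mathbb E[N]\ge(1-2\sqrt\varepsilon)M$.
3. If its output law $Q$ satisfies $D_{\mathsf{KL}}(Q\|\pi^\star_\lambda)\le8\times10^{-4}$ for every reference policy, then $\mathbb E[N]>0.8M$.
4. Suppose a sampler always outputs a tilt $\pi^\star_{\lambda(P)}$, where $\lambda(P)\in[0,\infty)$ may depend on $P$. Then $\mathbb E[N]\ge M_{\lambda(P)}(P)$ whenever $w$ is not almost surely constant.

Part 1 is stronger than optimality of the mean. UoP simultaneously minimizes $\mathbb E[h(N)]$ for every nonnegative mixture $h$ of the functions $1-z^N$. Examples are $N^\alpha$ for $0<\alpha<1$, and $\log(1+N)$.

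The accuracy in part 3 is the one reported for BoP in the uniform model. Requiring that accuracy on all instances, at a prescribed $\lambda$, saves less than a fifth of the cost of being exact.

### 4.2 Known reference policy

A language model also exposes its probabilities. This gives almost no saving in judge calls when individual responses are unlikely.

**Theorem 3 (Judge Calls with a Known Model).** Let $\mathcal X$ be countable and let $\eta=\max_xP(x)$. Consider an algorithm that knows $P$, may compare any two responses, and may output any response. It learns about the judge only through comparisons. Suppose it outputs $\pi^\star_\lambda$ for all judges, or for all scalar judges. Then on every judge in that class, its number of comparisons $C$ satisfies

$$
1+\mathbb E[C]\ \ge\ \frac{M}{e^{\lambda\eta/2}+M\eta}.
$$

If the algorithm instead queries numerical scores and is exact for all bounded proxies, the same bound holds for the number of scores queried.

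As $\eta\to0$ with $\lambda$ fixed, the right side is $(1-o(1))M$. UoP uses $M$ scores, or at most $2M$ comparisons.

### 4.3 Known maximal score

Headroom cannot be dropped from Theorem 2. A rubric with a top grade, for example, lets the sampler recognize responses that cannot be improved. Call a set $T$ *perfect* if its members tie with one another and beat every other response with probability one.

**Theorem 4 (Sampling with a Ceiling).** Suppose a perfect set $T$ is known. Let $p=P(T)$, which is unknown, and let $M_T=Me^{-\lambda p/2}$. There is an exact sampler with $\mathbb E[N]\le\frac52M_T$ for every $P$. If $p>0$, every exact sampler that returns one of its draws has $\mathbb E[N]\ge M_T$.

Every scalar proxy has either headroom or a nonempty perfect set.

## 5 Hedging at the Oracle Cost

Lowering $\lambda$ is one way to hedge against an imperfect proxy. Another is to reshape the reward, for example by clipping it. Both lead to targets of the form

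$$
\pi_\phi(dx)=M_\phi\,\phi(w(x))\,P(dx),\qquad M_\phi=1/\mathbb E_P[\phi(w)],
$$

where $\phi:[0,1]\to[0,1]$ is continuous and $\phi(1)=1$. An oracle that knows $w$ samples $\pi_\phi$ with $M_\phi$ expected draws. We say that $\phi$ is a *probability generating function* (PGF) if $\phi(u)=\sum_{k\ge0}c_ku^k$ with all $c_k\ge0$.

**Theorem 5 (Characterization of Oracle-Cost Hedges).**

1. Let $\phi$ be a PGF. Run Algorithm 1 with a pool size $n\ge1$ drawn with probability proportional to $c_{n-1}/n$. For every judge and reference policy, this samples $\pi_\phi$ with $M_\phi$ expected generations. Under Assumption H, it is optimal in the sense of Theorem 2(1).
2. In the uniform model, every comparison-only sampler for $\pi_\phi$ has $\mathbb E[N]\ge M_\phi$. If equality holds, then $\phi$ is a PGF, the sampler almost surely returns its best draw, and $\Pr(N=n)\propto c_{n-1}/n$.
3. If $\phi$ is not continuously differentiable on $(0,1)$, every such sampler has $\mathbb E[N]=\infty$.

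For the exponential tilt, part 2 shows that the Poisson law is forced. In the uniform model, an optimal comparison-only sampler must use a Poisson number of draws conditioned to be positive.

Other hedges cost more. The weight $\phi(u)=2u-u^2$ can be sampled by accepting a draw that beats at least one of two opponents, but it cannot be sampled at the oracle cost. The tilt of the clipped reward $\min(w,c)$, with $0<c<1$, has infinite expected cost.

## 6 Examples

Formula (2) gives the following costs.

| Instance | Expected generations $M$ |
|---|---|
| Uniform model | $\lambda/(1-e^{-\lambda})$ |
| $L$ equally likely score levels | $2L\sinh\!\big(\tfrac{\lambda}{2L}\big)/(1-e^{-\lambda})$ |
| Ensemble of $K$ independent atomless scores | $\big(\tfrac{\lambda/K}{1-e^{-\lambda/K}}\big)^K$ |
| Uniform rock–paper–scissors, or a coin-flip judge | $e^{\lambda/2}$ |

**Ensembles.** Ensembling is a standard defence against reward hacking [6]. Let each comparison be decided by a uniformly chosen member of the ensemble. Then $w$ is the average of the $K$ reward quantiles, and UoP samples its tilt without estimating any quantile.

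**Rubrics.** If the highest of the $L$ levels is known to be the maximal score, then $M_T\le L$. Theorem 4 gives an exact sampler with at most $5L/2$ expected generations for every $\lambda$.

## 7 Related Work

**Inference-Time Alignment.** The target (1) is the IPO policy of Azar et al. [2]. Gui et al. [3] identify it as the optimal win-rate–KL tradeoff and show that Best-of-$n$ is close to it. Discrete rewards and transformed quantiles are studied in [4, 5]. The closest work is [1], from which we take the idea of using a Poisson pool for alignment.

Soft Best-of-$n$ [7] approximates a tilt from observed rewards. Huang et al. [8] and Sriraman and Block [9] study regret under an imperfect proxy, and Hosseini et al. [10] study Nash policies under general preferences. Monteiro Paes et al. [11] characterize the reward–KL frontier and raise the question of reaching it at low inference cost. Our results concern the cost of attaining the win-rate frontier. They assume nothing about the true-reward curve, which can turn several times [12].

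**Exact Sampling.** In the uniform model, the exactness of UoP reduces to a classical fact: the extreme of a zero-truncated Poisson number of uniforms is a truncated exponential. This underlies Marsaglia's exponential generator [13, 14].

For general judges, exactness alone also follows from the Bernoulli race of Dughmi et al. [15], in which each candidate faces its own Poisson number of opponents. That method costs $(1+\lambda)M$ generations. Stopping at the first loss reduces this to about $M\log\lambda$ in the uniform model. UoP removes the overhead for every judge. The PGF acceptance test is also described in [15], and the scan in Section 3 is the folklore "celebrity" algorithm. The principle that a finite sampling cost forces smoothness appears in Nacu and Peres [16].

**Lower Bounds.** Goc and Flamich [17] show that selecting an exact sample from $Q$ among draws from $P$ takes at least $\|dQ/dP\|_\infty$ draws on average. Approximate versions appear in [18, 19]. Here their bound equals $Me^{-\lambda(1-\operatorname{ess\,sup}w)}$. It gives our bound on the mean in the uniform model, but it can be smaller by a factor of $e^{\lambda/2}$ elsewhere. Hiding a rare good response is a standard device in lower bounds, as in [8]. We hide an ordered chain of responses, which recovers the entire generating function of UoP's cost.

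## 8 Conclusion

The gap of Best-of-Poisson can be closed for every model and judge. Under headroom, the least possible expected number of generations is exactly $M$ on each instance.

These guarantees concern the proxy's win rate. Exact sampling does not prevent reward hacking, so $\lambda$ must still be calibrated against a true reward. We have run no experiments, and we do not claim that the constants $2$ in Theorem 1 and $5/2$ in Theorem 4 are sharp.

---

# Supplementary Material

## A Overview

- Appendix B proves Proposition 1.
- Appendix C analyzes UoP for a general pool size and proves Theorem 1.
- Appendix D proves Theorems 2–4.
- Appendix E proves Theorem 5.

## B Best-of-Poisson on Three Responses

*Proof of Proposition 1.* Put $\ell=\log\mu$, $a=(\log\ell)/\mu$ and $s=\ell/(2\mu)$. Give the responses masses $a$, $s-a$ and $1-s$, from best to worst. The BoP pool misses a set of mass $t$ with probability $(1-t)e^{-\mu t}$.

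BoP therefore returns the worst response with probability $(1-s)\mu^{-1/2}$, which exceeds $s$ for large $\mu$. That response has $w\le\frac12$, so the win rate of BoP is at most $1-s/2$. Conditioning $P$ on the best two responses gives win rate exactly $1-s/2$, with divergence

$$\log(1/s)=\ell-\log\ell+\log2 .$$

BoP returns the best response with probability $q\ge1-1/\ell$. By data processing,

$$D_{\mathsf{KL}}(\pi_{\mathrm{BoP}}\|P)\ge q\log(1/a)-\log2\ge\ell-\log\log\ell-1-\log2 .$$

Subtracting and using $1+2\log2<3$ proves the claim. ∎

## C Undefeated-of-Poisson

For a weight $\phi$ as in Section 5 and $z\in(0,1)$, define

$$
G(z)=\frac{z\,\mathbb E_P[\phi(zw)]}{z\,\mathbb E_P[\phi(zw)]+\int_z^1\phi(u)\,du}.\tag{3}
$$

**Lemma 1.** Let $\phi(u)=\sum_kc_ku^k$ be a PGF. Suppose the pool size in Algorithm 1 has probabilities $p_n$ with $np_n=\kappa c_{n-1}$ for all $n\ge1$, where $\kappa>0$. Then each round succeeds with probability $\kappa/M_\phi$, the output has law $\pi_\phi$, and

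$$\mathbb E[N^\star]=M_\phi,\qquad \mathbb E[z^{N^\star}]=G(z).$$

*Proof.* Fix the pool size $n$ and condition on $X_j=x$. The $n-1$ opponents and the comparisons with them are independent. Hence draw $j$ is undefeated with probability $w(x)^{n-1}$.

Two draws cannot both be undefeated, since one loses to the other. We may therefore sum over $j$. For measurable $B$ and $z\in(0,1]$,

$$
\mathbb E\big[z^n\mathbf 1\{\text{the round returns a point of }B\}\big]
=\sum_{n\ge1}np_nz^n\int_Bw^{n-1}\,dP
=\kappa z\int_B\phi(zw)\,dP.\tag{4}
$$

At $z=1$ this equals $(\kappa/M_\phi)\,\pi_\phi(B)$. Here $M_\phi$ is finite, because $\phi>0$ on $(0,1]$ and $\mathbb E_P[w]=\frac12$. The rounds are i.i.d., so the output has law $\pi_\phi$ and the expected number of rounds is $M_\phi/\kappa$. The mean pool size is $\kappa\sum_kc_k=\kappa$. Wald's identity gives $\mathbb E[N^\star]=M_\phi$.

Let $A=\kappa z\,\mathbb E_P[\phi(zw)]$ be the value of (4) at $B=\mathcal X$. Conditioning on the first round gives

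$$\mathbb E[z^{N^\star}]=A+\big(\mathbb E[z^n]-A\big)\,\mathbb E[z^{N^\star}].$$

Also $1-\mathbb E[z^n]=\sum_{n\ge1}p_n(1-z^n)=\kappa\int_z^1\phi$. Solving gives (3). ∎

*Proof of Theorem 1.* The Poisson law satisfies the hypothesis of Lemma 1 with $\kappa=\lambda$ and $\phi(u)=e^{-\lambda(1-u)}$. This proves exactness and $\mathbb E[N^\star]=M$. A successful pool is nonempty, so

$$
\lambda\,\mathbb E_P\big[e^{-\lambda(1-w)}\big]\le1-e^{-\lambda}.\tag{5}
$$

This is the lower bound on $M$. Jensen's inequality and $\mathbb E_P[w]=\frac12$ give $M\le e^{\lambda/2}$.

The scan and the final tests compare each pair at most once, so we may regard all outcomes as drawn in advance. An undefeated draw becomes the final champion and passes all its tests. Any other final champion fails one. The scan and the tests each use at most $n$ comparisons.

Suppose now that $w\le1-\gamma$. If the final champion is draw $j$ and it takes a $(k+1)$-st test, then it has beaten draws $1,\dots,k$ and $j+1,\dots,n$. This has probability at most $(1-\gamma)^{n-j+k}$. Summing over $j\le n$ and $k\ge0$ bounds the expected number of tests by $\gamma^{-2}$.

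A round thus makes at most $2\lambda$ comparisons on average, and at most $\lambda+\gamma^{-2}$ when $w\le1-\gamma$. Wald's identity, with $M/\lambda$ expected rounds, gives both bounds. ∎

**Comparison with BoP in the uniform model.** The best of $n$ uniforms has expected loss rate $1-\mathbb E[w]=1/(n+1)$. By Jensen's inequality, BoP has loss rate at least $1/(\mu+2)$. The tilt has loss rate

$$\frac1\lambda-\frac1{e^\lambda-1}\le\frac{1-e^{-\lambda}}\lambda=\frac1M,$$

where the inequality is equivalent to $1-e^{-\lambda}\le\lambda$. Matching the two rewards gives $M\le\mu+2$.

## D Lower Bounds

### D.1 Unknown Reference Policy

We use the following coupling. Let $P'=zP+(1-z)\rho$. Run the sampler on draws from $P$. Independently replace each draw, with probability $1-z$, by a draw from $\rho$. Run the sampler again on the modified sequence, with the same internal randomness. The second run is a run under $P'$. Given the first run, the probability that none of its $N$ draws is replaced is $z^N$. In that case the two outputs agree.

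Under Assumption H, no response occurs infinitely often among the $y_k$, because $J(x,x)=\frac12$. After passing to a subsequence, we may assume that the $y_k$ are distinct and that $J(y_k,y_j)\ge1-1/k$ for all $j<k$.

**Lemma 2.** Fix $P$, a sampler, a weight $\phi$ and $z\in(0,1)$. Let $\rho_m$ be uniform on $S_m=\{y_{m+1},\dots,y_{2m}\}$, and put $P_m=zP+(1-z)\rho_m$. Let $\pi_m$ be the target under $P_m$, and let $Q_m$ be the sampler's output law under $P_m$. Then

$$
\lim_m\pi_m(S_m^c)=G(z),\qquad \liminf_mQ_m(S_m^c)\ge\mathbb E_P[z^N].
$$

*Proof.* Every probability measure gives $S_m$ mass tending to zero, since the $y_k$ are distinct. Let $w_m$ be the win rate against $P_m$.

For each fixed $x$, Assumption H gives $w_m(x)\to zw(x)$. Dominated convergence gives $w(y_k)\to1$. By the choice of subsequence, uniformly in $1\le i\le m$,

$$w_m(y_{m+i})=z+(1-z)\frac{i-1/2}{m}+o(1).$$

Now

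$$
\pi_m(S_m^c)=\frac{z\int_{S_m^c}\phi(w_m)\,dP}{z\int\phi(w_m)\,dP+(1-z)\int\phi(w_m)\,d\rho_m}.
$$

Both integrals against $P$ tend to $\mathbb E_P[\phi(zw)]$ by dominated convergence. The last term is, up to $o(1)$, a Riemann sum for $\int_z^1\phi>0$. This proves the first claim.

The coupling gives

$$Q_m(S_m^c)\ge\mathbb E_P\big[z^N\mathbf 1\{Y\notin S_m\}\big]\ge\mathbb E_P[z^N]-\Pr\nolimits_P(Y\in S_m),$$

and the last term tends to zero. ∎

*Proof of Theorem 2.* Take $\phi(u)=e^{-\lambda(1-u)}$.

**Part 1.** For an exact sampler, $Q_m=\pi_m$. Lemmas 1 and 2 give

$$\mathbb E[z^N]\le G(z)=\mathbb E[z^{N^\star}].$$

As $z\uparrow1$, the ratio $(1-z^N)/(1-z)$ increases to $N$. Monotone convergence gives $\mathbb E[N]\ge M$.

**A bound on $G$.** Put $a=1-z$. The function $e^{-\lambda(1-w)}$ increases in $w$ and $e^{-\lambda aw}$ decreases, so their covariance is nonpositive. Therefore

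$$
\mathbb E_P[\phi(zw)]=\mathbb E_P\big[e^{-\lambda(1-w)}e^{-\lambda aw}\big]\le\frac1M\,\mathbb E_P\big[e^{-\lambda aw}\big]\le\frac{1-e^{-\lambda a}}{M\lambda a}.
$$

The last step is (5) at rate $\lambda a$, applied to the reversed judge $1-J$, whose win rate is $1-w$. Since $\int_z^1\phi=(1-e^{-\lambda a})/\lambda$, we obtain $G(z)\le1/(1+aM/z)$.

We may assume that $c:=\mathbb E[N]/M$ is finite. For $s>0$, choose $z=e^{-s/M}$. Then $aM/z=M(e^{s/M}-1)\ge s$. Together with Jensen's inequality, this gives

$$
G(z)\le\frac1{1+s},\qquad \mathbb E[z^N]\ge e^{-cs}.\tag{6}
$$

**Part 2.** The case $\varepsilon=0$ is part 1. For $\varepsilon>0$, Lemma 2 and (6) give

$$1-cs\le e^{-cs}\le\frac1{1+s}+\varepsilon\le1-s+s^2+\varepsilon .$$

Taking $s=\sqrt\varepsilon$ yields $c\ge1-2\sqrt\varepsilon$.

**Part 3.** Suppose $c\le0.8$ and take $s=0.16$. We have $1-e^{-0.128}<0.1202$ and $0.16/1.16>0.1379$. By Lemma 2 and (6), for large $m$,

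$$\alpha:=Q_m(S_m)<0.1202,\qquad \beta:=\pi_m(S_m)>0.1379 .$$

The binary divergence $t\mapsto d(t\|\beta)$ and its derivative vanish at $\beta$. Its second derivative is at least $1/\beta$ on $(0,\beta]$. By data processing,

$$
D_{\mathsf{KL}}(Q_m\|\pi_m)\ge\frac{(\beta-\alpha)^2}{2\beta}\ge\frac{0.0177^2}{0.2758}>10^{-3}.
$$

The second inequality holds because $(\beta-\alpha)^2/\beta$ increases in $\beta$ and decreases in $\alpha$ when $\alpha<\beta$. This contradicts the assumed accuracy.

**Part 4.** Write $\lambda=\lambda(P)$ and $Q=\pi^\star_\lambda$, and assume $\mathbb E[N]<\infty$. Put $a_k=\sqrt{P(\{y_k\})}+1/k$. Then $a_k\to0$ and $P(\{y_k\})=o(a_k)$.

For large $k$, consider the reference policy $(1-a_k)P+a_k\delta_{y_k}$. Denote its win rate by $v_k$, its tilt parameter by $\lambda_k$ and the sampler's output law by $Q'_k$. We have $|v_k-w|\le a_k$ everywhere and $v_k(y_k)\to1$. The coupling gives

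$$
\operatorname{TV}(Q'_k,Q)\le1-\mathbb E[(1-a_k)^N]\le a_k\mathbb E[N].\tag{7}
$$

We claim that $\lambda_k\to\lambda$. Choose $b$ so that both $B=\{w>b\}$ and its complement have positive mass under $P$. The function

$$R(t)=\frac{\int_Be^{t(w-b)}\,dP}{\int_{B^c}e^{t(w-b)}\,dP}$$

is strictly increasing. By (7), the ratio $Q'_k(B\setminus\{y_k\})/Q'_k(B^c\setminus\{y_k\})$ tends to $R(\lambda)$.

Off $y_k$, the density of $Q'_k$ with respect to $P$ is proportional to $e^{\lambda_kv_k}$. Along a subsequence with $\lambda_k\to t<\infty$, the same ratio therefore tends to $R(t)$, which forces $t=\lambda$. Along a subsequence with $\lambda_k\to\infty$, it would diverge, because $P(w>b+\delta)>0$ for some $\delta>0$. This proves the claim.

It follows that $Q'_k(\{y_k\})=(1+o(1))\,a_kM_\lambda(P)$, whereas $Q(\{y_k\})=o(a_k)$. Substituting in (7) and dividing by $a_k$ gives $\mathbb E[N]\ge M_\lambda(P)$. ∎

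### D.2 Known Reference Policy

*Proof of Theorem 3.* For each response $x$, let $J^x$ be the judge in which $x$ beats every other response and all other pairs are unchanged. If $J$ is scalar, so is $J^x$: replace each score by its arctangent and give $x$ the score $2$. Let $\pi^x$ be the target under $J^x$.

Under $J^x$, response $x$ has win rate $1-P(x)/2$, and no other win rate increases. Hence

$$
\pi^x(x)\ge\frac{P(x)e^{-\lambda P(x)/2}}{P(x)e^{-\lambda P(x)/2}+1/M}\ge\frac{P(x)\,M}{e^{\lambda\eta/2}+M\eta}.
$$

Couple the runs under $J$ and $J^x$ so that they agree until $x$ first loses to another response under $J$. If this never happens, their outputs agree. By exactness under $J^x$,

$$\pi^x(x)\le\Pr\nolimits_J(x\text{ loses some comparison})+\Pr\nolimits_J(Y=x).$$

Sum over $x$. Each comparison has one loser, so the right side sums to at most $\mathbb E[C]+1$.

For numerical scores, raise the score of $x$ above the supremum of the proxy and leave the other scores unchanged. The two runs agree until $x$ is scored, and the same summation applies. ∎

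### D.3 Known Maximal Score

*Proof of Theorem 4.* Generate draws at the arrival times of a rate-one Poisson process. Flag each draw that lies in $T$ independently with probability $\frac12$. Repeat the following round until it returns a response.

1. Run the process for time $\lambda$. If a flagged draw arrives, stop and return it.
2. Otherwise remove the draws in $T$. If the remaining pool has no undefeated draw, end the round. If it has one, call it $Y$.
3. With probability $\frac12$, end the round. Otherwise run a fresh process for a time chosen uniformly from $[0,\lambda]$. Return $Y$ if no flagged draw arrives, and end the round if one does.

Flagged draws arrive at rate $p/2$. Step 1 therefore uses

$$\tau=\int_0^\lambda e^{-tp/2}\,dt$$

draws on average. It returns points of $T$ according to the measure $\frac\tau2P(dx)$.

The draws outside $T$ form a Poisson pool of mean size $\lambda(1-p)$, independent of the draws in $T$. A response $x\notin T$ loses to a mass $1-w(x)-p$ of responses outside $T$. By (4), the undefeated draw of this pool has measure $\lambda e^{-\lambda(1-w(x)-p)}P(dx)$. Step 2 is reached with probability $e^{-\lambda p/2}$, and step 3 is passed with probability $\tau/(2\lambda)$.

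A round thus returns points outside $T$ according to

$$
\frac\tau2\,e^{-\lambda(1-p/2-w(x))}P(dx)=\frac{\tau}{2M_T}\,\pi^\star_\lambda(dx).
$$

The same formula holds on $T$, where $w=1-p/2$. So the sampler is exact, and it uses $2M_T/\tau$ rounds on average.

The fresh process in step 3 is run with probability at most $\frac12e^{-\lambda p/2}$, and it uses at most $\lambda/2$ draws on average. Since $\lambda e^{-\lambda p/2}\le\tau$, a round uses at most $5\tau/4$ draws on average. Wald's identity gives $\mathbb E[N]\le\frac52M_T$.

For the lower bound, which is the bound of [17] in this setting, note that $\{N\ge i\}$ is independent of $X_i$. If an exact sampler returns one of its draws, then

$$pM_T=\pi^\star_\lambda(T)\le\sum_{i\ge1}\Pr(N\ge i,\ X_i\in T)=p\,\mathbb E[N].\qquad∎$$

## E Hedging at the Oracle Cost

*Proof of Theorem 5.*

**Part 1.** Apply Lemma 1 with $\kappa=\big(\sum_{n\ge1}c_{n-1}/n\big)^{-1}$. Lemma 2 holds for every weight $\phi$, so the proof of Theorem 2(1) gives optimality.

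**Part 2.** In the uniform model, the variables $U_i=w(X_i)$ are i.i.d. uniform. Let $a_{n,k}$ be the probability that the sampler stops at $N=n$ and returns the $k$-th smallest of $U_1,\dots,U_n$. This event depends only on the internal randomness and the relative order of these $n$ variables. It is therefore independent of their order statistics. The density of $w(Y)$ is thus

$$
\sum_{n\ge1}\sum_{k=1}^na_{n,k}\,b_{n,k}(u),\qquad b_{n,k}(u)=n\binom{n-1}{k-1}u^{k-1}(1-u)^{n-k}.\tag{8}
$$

We may assume that $\mathbb E[N]=\sum_{n,k}na_{n,k}$ is finite. Since $b_{n,k}\le n$, the series converges uniformly on $[0,1]$. It equals the continuous function $M_\phi\phi$ almost everywhere, and hence everywhere. At $u=1$,

$$M_\phi=\sum_nna_{n,n}\le\mathbb E[N].$$

Equality forces $a_{n,k}=0$ for all $k<n$. In that case the sampler returns its best draw, and

$$M_\phi\,\phi(u)=\sum_nn\Pr(N=n)\,u^{n-1}.$$

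So $\phi$ is a PGF, and comparing coefficients gives the law of $N$.

**Part 3.** Fix $u\in(0,1)$ and let $Z\sim\mathrm{Binomial}(m,u)$. Its distribution is unimodal, with a mode $j_0$ satisfying $|j_0-mu|\le1$. Each of the $|j-j_0|+1$ integers between $j$ and $j_0$ has probability at least $\Pr(Z=j)$. Hence

$$|j-mu|\Pr(Z=j)\le1 .$$

Taking $m=n-1$ and $j=k-1$ gives

$$
|b'_{n,k}(u)|=b_{n,k}(u)\,\frac{|k-1-(n-1)u|}{u(1-u)}\le\frac n{u(1-u)}.
$$

If $\mathbb E[N]<\infty$, the termwise derivative of (8) converges uniformly on compact subsets of $(0,1)$. Then $\phi$ is continuously differentiable on $(0,1)$, which proves the contrapositive. ∎
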